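\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Necessary and Sufficient Condition for Gaussian Secret Superposition to Be Optimal on Fading Broadcast Channels with a Single-Crossing Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a single-antenna transmitter sends independent messages to $K$ receivers over Gaussian fading links and must hide them from an external eavesdropper. The gains have finite means, are i.i.d.\ over blocks of any fixed length, and are unknown to the transmitter. We ask when superposition of binned Gaussian codebooks, aided by artificial noise and time sharing, achieves the secrecy capacity region. We first give an explicit necessary and sufficient condition for one receiver and arbitrary fading laws. We then give one for any number of receivers, provided that the eavesdropper's gain distribution crosses that of each receiver at most once. The receivers need not be degraded or otherwise ordered. Without an eavesdropper the proviso is empty, so the result settles the same question for the ordinary fading broadcast channel. When the condition holds, we obtain the secrecy capacity region in closed form. When it fails, we improve on Gaussian superposition by adding rare large pulses to the input. Finally, we derive the exact region at every power for links with a common Rayleigh, Rician, Nakagami or log-normal fading law and arbitrary path losses.
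\end{abstract}

\section{Introduction}

Shannon \cite{shannon} formulated secrecy against an adversary with unlimited computing power, and Wyner \cite{wyner} showed that channel noise can provide it without a key. The secrecy capacity of the Gaussian wire-tap channel was found in \cite{lyc}, and that of the general memoryless channel in \cite{ck}.

Bagherikaram, Motahari and Khandani \cite{bmk} considered two receivers with independent messages and an external eavesdropper. Their secret superposition scheme combines layered codebooks with random binning. It achieves the secrecy capacity region of the degraded channel, and Gaussian codebooks suffice when the noise is additive and Gaussian. Other ordered channels are treated in \cite{eu1,bp}, and multiple antennas with fixed gains in \cite{bmk2,eu2}.

The wireless links that motivate this model fade. Secrecy results for fading channels, including those of \cite{lps,gle,ktw}, mostly assume that the transmitter knows the legitimate gains. If it knows only their statistics, the usual benchmark is the Gaussian rate averaged over the fading \cite{gle}. For one receiver this rate is optimal under Rayleigh fading \cite{ll}, and more generally when the eavesdropper's gain is stochastically smaller \cite{lj}. For a constant main gain and a Rayleigh eavesdropper, however, it can be improved by artificial noise and bursting, and in some regimes further by finite constellations \cite{lyt}.

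With several receivers the problem is difficult even without secrecy. Tuninetti and Shamai \cite{ts} studied Gaussian superposition for the fading broadcast channel, and the question of its optimality was taken up in \cite{tsc}. Abbe and Zheng \cite{az} used Hermite perturbations to show that Gaussian inputs are suboptimal for some degraded fading channels. Partial capacity results with one non-fading receiver appear in \cite{jv}. Tse and Yates \cite{ty} determined the two-receiver region within a constant gap. To our knowledge, the fading laws for which Gaussian superposition is optimal have not been characterized, with or without an eavesdropper.

In this paper we give such a characterization, for one transmit antenna and block-i.i.d.\ gains of finite mean. Let $G_k$ be the power gain of receiver $k$, and $G_0$ that of the eavesdropper. For each power level $z$ below the power limit, attach to receiver $k$ the measure
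\[
\frac{\Pr(G_k>\gamma)-\Pr(G_0>\gamma)}{(1+\gamma z)^2}\,d\gamma .
\]
Discard the receivers that the eavesdropper stochastically dominates, and suppose that each numerator changes sign at most once. We prove that Gaussian secret superposition achieves the whole secrecy capacity region if and only if these measures are nonnegative and, for one numbering of the receivers, are ordered both by total mass and, after normalization, stochastically. For a single receiver we also remove the assumption on sign changes. The criterion gives exact regions for the standard fading models, and for some channels in which no receiver is more capable than another. We do not determine the region when the criterion fails.

The converse follows the chain argument of Bergmans \cite{bergmans}. In place of the entropy power inequality, it uses an inequality between three fading channels, which we prove by interpolating between their laws. The interpolation is in the style of the area theorem \cite{mmru}. Its one-block ingredient is the single-crossing property of the minimum mean-square error (MMSE) \cite{gwsv}, a form of Costa's inequality \cite{costa} that was applied to secure broadcasting without fading in \cite{eu2}. For necessity we perturb a Gaussian input, as in \cite{az}, but we use rare large pulses. Such inputs are familiar from flash signaling \cite{verdu} and sparse estimation \cite{djhs}. Their detection thresholds are sharp, and as a result they test exactly the inequalities that the converse needs.

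Section II describes the model. Section III treats one receiver with general fading laws and develops the tools. Section IV proves the main theorem. Section V applies it to particular fading models, and Section VI concludes.

\section{Preliminaries}

Logarithms are natural. Fix a coherence length $T\geq1$, where $T=1$ is fast fading. In block $i$ the transmitter sends $X_i\in\mathbb{R}^T$, and the outputs are
\begin{equation}
Y_{k,i}=\sqrt{G_{k,i}}\,X_i+N_{k,i}\quad(1\leq k\leq K),\qquad
Z_i=\sqrt{G_{0,i}}\,X_i+N_{0,i}.
\end{equation}
The noises are white standard Gaussian and independent of the input. The gains are nonnegative, have finite means, are i.i.d.\ over blocks, and are independent of the input and the noises. Each terminal knows its own gain, which we regard as part of its output. The transmitter knows only the laws. After phase compensation, a complex channel is a real channel with coherence length $2T$. Setting $G_0=0$ removes the eavesdropper.

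\begin{defi}
A rate tuple $(R_1,\dots,R_K)$ is achievable at power $P$ if there are $n$-block codes with independent uniform messages $W_k\in\{1,\dots,\lceil e^{nTR_k}\rceil\}$ and stochastic encoders satisfying $\E\|X^n\|^2\leq nTP$, such that every receiver's error probability tends to zero and
\[
\tfrac1n I(W_1,\dots,W_K;Z^n)\to0 .
\]
The secrecy capacity region $\mathcal{C}(P)$ is the closure of the set of achievable tuples.
\end{defi}

Throughout, $P>0$. Define
\[
p_k(\gamma)=\Pr(G_k>\gamma),\qquad \kappa_k=p_k-p_0,\qquad w_z(\gamma)=(1+\gamma z)^{-2}.
\]
Each $\kappa_k$ is integrable and right-continuous. A terminal can simulate any terminal with a stochastically smaller gain, by attenuating its output and adding noise. Hence $R_k=0$ if $\kappa_k\leq0$ everywhere. We discard such receivers and assume from now on that \emph{every $\kappa_k$ is positive somewhere}. Let
\begin{align}
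C_k(z)&=\tfrac12\E\log(1+G_kz)-\tfrac12\E\log(1+G_0z)
=\frac12\int_0^\infty\kappa_k(\gamma)\frac{z}{1+\gamma z}\,d\gamma,\\
u_k(z)&=2C_k'(z)=\int_0^\infty\kappa_kw_z\,d\gamma,\qquad
A_k(z,s)=\int_0^s\kappa_kw_z\,d\gamma,\qquad
\bar A_k(z,s)=u_k(z)-A_k(z,s).
\end{align}

In Gaussian secret superposition, the receivers are numbered in some order and the input is a sum $X_0+X_1+\dots+X_K$ of independent Gaussian layers. Let $P_k$ be the variance of $X_0+\dots+X_k$. The layer $X_0$ is artificial noise, and layer $k$ carries $W_k$ together with a random dummy index. Receiver $k$, if it is served, decodes layers $k,\dots,K$ and treats the others as noise. The rate constraints under joint decoding are
\begin{equation}\label{scheme}
R_k+\dots+R_l\leq C_k(P_l)-C_k(P_{k-1})\qquad\text{whenever }k\leq l\text{ and }R_k>0 .
\end{equation}
The constraints under successive decoding imply these.

\begin{defi}
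Let $\mathcal{B}(c)$ be the set of tuples in $\mathcal{C}(c)$ that satisfy (\ref{scheme}) for some numbering and some $0\leq P_0\leq\dots\leq P_K\leq c$. Let $\mathcal{G}(P)$ be the closure of the set of convex combinations $\sum_q\tau_qR^{(q)}$ with $R^{(q)}\in\mathcal{B}(c_q)$ and $\sum_q\tau_qc_q\leq P$. Gaussian secret superposition is \emph{optimal at power $P$} if $\mathcal{G}(P)=\mathcal{C}(P)$.
\end{defi}

Thus the scheme may use any order, any power split, artificial noise, and time sharing with unequal powers.

\begin{defi}
An integrable function $\kappa$ is \emph{head-positive at $z$} if $\int_0^s\kappa w_z\geq0$ for all $s\geq0$. It is \emph{tail-positive at $z$} if $\int_s^\infty\kappa w_z\geq0$ for all $s\geq0$.
\end{defi}

\begin{lem}\label{abel}
If $\kappa$ is head-positive at $z$, it is head-positive at every $y>z$. If it is tail-positive at $z$, it is tail-positive at every $y\in[0,z)$. In both cases $\int_0^\infty\kappa w_y>0$ unless $\kappa=0$ almost everywhere.
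\end{lem}

\begin{IEEEproof}
Put $r=w_y/w_z$, $h(s)=\int_0^s\kappa w_z$ and $\bar h(s)=\int_s^\infty\kappa w_z$. By Fubini's theorem,
\[
\int_0^s\kappa w_y=r(s)h(s)-\int_0^sr'h,\qquad
\int_s^\infty\kappa w_y=r(s)\bar h(s)+\int_s^\infty r'\bar h .
\]
We have $r'<0$ for $y>z$ and $r'>0$ for $y<z$. If $\kappa\neq0$, neither of the continuous functions $h,\bar h$ vanishes identically.
\end{IEEEproof}

For a single channel use with scalar input $X$ and an auxiliary variable $U$, we write
\[
J_k(X|U)=I(X;Y_k|U)-I(X;Z|U),\qquad J_k(U)=I(U;Y_k)-I(U;Z)=J_k(X)-J_k(X|U).
\]

\section{General Fading Laws}

In this section we consider one receiver and place no restriction on how its fading law relates to the eavesdropper's.

\begin{thm}\label{single}
Let $K=1$, with $\kappa_1$ positive somewhere. The secrecy capacity is then positive. Gaussian secret superposition is optimal at power $P$ if and only if $\kappa_1$ is head-positive at $0$ and tail-positive at $P$. In that case the secrecy capacity is $C_1(P)$.
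\end{thm}

\begin{rem}
The first condition says that $G_1$ dominates $G_0$ in the increasing concave order. The second says that $G_1/(1+G_1P)$ dominates $G_0/(1+G_0P)$ in the increasing convex order.
\end{rem}

The proof uses four lemmas. We state them for general $K$, since Section IV needs them too.

\subsection{Inequalities Between Fading Channels}

Let $(W,X^n)$ be independent of the gains and noises, with $\E\|X^n\|^2\leq nTP$. For the tail function $p$ of a gain with finite mean, define
\[
f_W(p)=\frac1{nT}I(X^n;Y^n|W),
\]
where $Y^n$ is the output of the channel whose gains have tail $p$.

\begin{lem}\label{ineq}
Let $p,q$ be two such tail functions. Put $\kappa=q-p$ and $C_\kappa(z)=\frac12\int\kappa(\gamma)\frac{z}{1+\gamma z}d\gamma$.
\begin{itemize}
\item[(a)] If $\kappa$ is head-positive at $0$, then $f_W(q)-f_W(p)\geq0$.
\item[(b)] If $\kappa$ is tail-positive at $P$, then $f_W(q)-f_W(p)\leq C_\kappa(P)$.
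\item[(c)] If $\kappa$ is head-positive at $z$ and $\int_0^\infty\kappa w_z=0$, then $f_W(q)-f_W(p)\geq C_\kappa(z)$.
\item[(d)] If $\kappa\geq0$, then $t\mapsto f_W(p+t\kappa)$ is concave on $[0,1]$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
We first consider one block. Let $X\in\mathbb{R}^T$ satisfy $\E\|X\|^2\leq TP$, and let $(U,X)$ be independent of the standard Gaussian vector $N$. Let $\Sigma_\gamma$ be the conditional covariance of $X$ given $(U,\sqrt\gamma X+N)$, and let $e(\gamma)=\frac1T\E\operatorname{tr}\Sigma_\gamma$. We use two known identities, valid for $\gamma>0$ \cite{gsv,gwsv,pp}:
\begin{equation}\label{immse}
\frac1TI(X;\sqrt\gamma X+N|U)=\frac12\int_0^\gamma e,\qquad
e'(\gamma)=-\frac1T\E\operatorname{tr}\Sigma_\gamma^2 .
\end{equation}
The second identity and the Cauchy--Schwarz inequality give $e'\leq-e^2$. Linear estimation gives $e(\gamma)\leq P/(1+\gamma P)$. So $a=e/(1-\gamma e)$ takes values in $[0,P]$, and $a'=(e'+e^2)/(1-\gamma e)^2\leq0$.

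Since $e=a/(1+\gamma a)=\int_0^aw_y\,dy$, we have for every $z\geq0$
\begin{equation}\label{layers}
\frac12\int\kappa e\,d\gamma-C_\kappa(z)
=\frac12\int_z^\infty\!\!\int_{\{a>y\}}\kappa w_y\,d\gamma\,dy
-\frac12\int_0^z\!\!\int_{\{a\leq y\}}\kappa w_y\,d\gamma\,dy .
\end{equation}
Because $a$ is nonincreasing, $\{a>y\}$ is an initial interval of the $\gamma$-axis and $\{a\leq y\}$ is a terminal interval. Lemma \ref{abel} therefore determines the sign of (\ref{layers}) in each case.
\begin{itemize}
\item Under (a), take $z=0$. The second integral vanishes and the first is nonnegative.
\item Under (b), take $z=P$. The first integral vanishes and the second is nonnegative.
\item Under (c), $-\kappa$ is tail-positive at $z$. The first integral is nonnegative and the second is nonpositive.
\end{itemize}
Thus $\frac12\int\kappa e$ obeys the three claimed bounds.

We now pass to $n$ blocks. The function $p_t=p+t\kappa$ is the tail of a mixture of the two laws. The mutual information is affine in the law of each block's gain. Its derivative in $t$ is therefore the sum over $i$ of the changes caused by switching block $i$ from $p$ to $q$, with the other blocks kept at $p_t$. Write $Y_{\sim i}$ for the outputs of the other blocks. In
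\[
I(X^n;Y^n|W)=I(X^n;Y_{\sim i}|W)+I(X_i;Y_i|W,Y_{\sim i}),
\]
only the last term changes. By (\ref{immse}),
\begin{equation}\label{interp}
\frac{d}{dt}f_W(p_t)=\frac12\int\kappa(\gamma)e_t(\gamma)\,d\gamma ,
\end{equation}
where $e_t$ is the function $e$ for $X=X_Q$ and $U=(Q,W,Y_{\sim Q})$, with $Q$ an independent uniform block index. Integrating (\ref{interp}) over $t$ proves (a)--(c).

If $\kappa\geq0$ and $t<t'$, the outputs under $p_t$ can be simulated from those under $p_{t'}$. Hence $e_{t'}\leq e_t$, and (\ref{interp}) is nonincreasing in $t$. This proves (d).
\end{IEEEproof}

\subsection{Secret Superposition with Arbitrary Layers}

The next lemma is a standard variant of the coding theorem of \cite{bmk}.

\begin{lem}\label{coding}
Let $Q$ take finitely many values, let $U_0,\dots,U_M$ be independent given $Q$, and let $X$ be a function of $(Q,U_0,\dots,U_M)$ with $\E X^2\leq P$. Assign to receiver $k$ a set $\mathcal{S}_k\subseteq\{1,\dots,M\}$. Suppose that, for all $k$ and $l\in\mathcal{S}_k$,
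\[
0<r_l\leq I\big(U_l;Y_k\,|\,Q,(U_j)_{j\in\mathcal{S}_k,\,j>l}\big)-I(U_l;Z|Q,U_{l+1},\dots,U_M).
\]
Then independent messages of rates arbitrarily close to $r_1,\dots,r_M$ can be sent at power $P$ with joint secrecy, so that receiver $k$ decodes those in $\mathcal{S}_k$.
\end{lem}

\begin{IEEEproof}
By idling for an arbitrarily small fraction of the time, we may assume $\E X^2<P$. All symbols below are drawn independently, so each mutual information per block is $T$ times its value per symbol.

1) \textit{Codebook Generation}: Draw a public i.i.d.\ sequence of $Q$'s. Given this sequence, draw an independent random codebook for each layer $l\geq1$. Index its words by a message of rate $r_l-2\epsilon$ and a dummy index of rate $I(U_l;Z|Q,U_{l+1},\dots,U_M)+\epsilon$.

2) \textit{Encoding}: Choose the dummy indices uniformly, draw the symbols $U_0$ afresh, and form $X$ symbol by symbol.

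3) \textit{Decoding and Error Probability}: Receiver $k$ decodes the layers of $\mathcal{S}_k$ in decreasing order and treats the other layers as noise. Each total codebook rate is below the relevant mutual information, so the mean error probability tends to zero.

4) \textit{Equivocation Calculation}: We use the soft covering lemma \cite{cuff}. It states that, given an i.i.d.\ side sequence $S$, a uniform word from a random codebook of rate above $I(U;Z|S)$ and an i.i.d.\ input produce output laws whose expected total variation distance tends to zero.

Fix the messages, and replace the words of layers $1,2,\dots,M$ in turn by i.i.d.\ sequences. At each step the side sequence consists of the $Q$'s and the words of the higher layers. The law of $Z^n$ changes by $o(1)$ in expectation, and the final law does not depend on the messages. So the message tuple $W$ can be coupled, with failure probability $o(1)$, to a uniform tuple independent of $Z^n$. Fano's inequality gives $I(W;Z^n)=o(n)$.

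By Markov's inequality, the power constraint holds with probability bounded away from zero. Hence some choice of codebooks meets all the requirements.
\end{IEEEproof}

\subsection{Rare Pulses}

Fix $\theta_1,\theta_2\geq0$, not both zero. Let $B_1,B_2$ be independent Bernoulli variables with means $e^{-\theta_1L^2/2}$ and $e^{-\theta_2L^2/2}$. Define the pulse and its power by
\[
\Pi=LB_1B_2,\qquad v=\E\Pi^2 .
\]
As $L\to\infty$, $v$ tends to zero and takes every sufficiently small positive value. Put $\phi_b(\gamma)=\gamma/(1+\gamma b)$ and
\[
\alpha_k(b,\theta)=\E\min\{\phi_b(G_k),\theta\}-\E\min\{\phi_b(G_0),\theta\}.
\]
Since $\phi_b'=w_b$, we have
\begin{equation}\label{alpha}
\alpha_k(b,\phi_b(s))=A_k(b,s),\qquad \alpha_k(b,\theta)=u_k(b)\ \text{ if }b\theta\geq1 .
\end{equation}

\begin{lem}\label{pulse}
Let $X=X'+\Pi$, where $X'$ is an independent centered Gaussian variable of variance $b_L\to b\geq0$. As $L\to\infty$,
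\begin{align*}
J_k(X)&=C_k(b_L)+\tfrac v2\,\alpha_k(b,\theta_1+\theta_2)+o(v),\\
J_k(X|B_2)&=C_k(b_L)+\tfrac v2\,\alpha_k(b,\theta_1)+o(v).
\end{align*}
\end{lem}

\begin{IEEEproof}
Let $B$ be Bernoulli with mean $\epsilon=e^{-\theta L^2/2}$, where $\theta>0$. At a fixed gain $\gamma$, the input $X'+LB$ has mutual information $\frac12\log(1+\gamma b_L)+\iota$, where
\[
\iota=I(B;\sqrt\rho\,B+N),\qquad \rho=L^2\phi_{b_L}(\gamma).
\]
We have $\iota\leq\epsilon\rho/2$ and $\iota\leq H(B)\leq\epsilon(\theta L^2/2+1)$.

For a lower bound, let $\nu_0,\nu_1$ be the laws of $\sqrt\rho B+N$ given $B=0,1$. Under $\nu_1$, the variable $\xi=\log(d\nu_1/d\nu_0)$ is Gaussian with mean $\rho/2$ and variance $\rho$. Therefore
\[
\frac\iota\epsilon\geq D\big(\nu_1\,\|\,(1-\epsilon)\nu_0+\epsilon\nu_1\big)
\geq-\E_{\nu_1}\log(e^{-\xi}+\epsilon)
\geq\min\Big\{\frac\rho2,\frac{\theta L^2}2\Big\}-\sqrt\rho-\log2 .
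\]
It follows that $2\iota/(\epsilon L^2)\to\min\{\phi_b(\gamma),\theta\}$. The same holds trivially for $\theta=0$. The ratio is at most $\gamma$, so we may average over the gains by dominated convergence.

Taking $B=B_1B_2$ gives the first formula. For the second, there is no pulse when $B_2=0$, and we take $B=B_1$ when $B_2=1$.
\end{IEEEproof}

\subsection{Time Sharing}

For fixed weights $\mu_k\geq0$, let $V(c)$ be the maximum of $\sum_k\mu_kR_k$ over $\mathcal{C}(c)$.

\begin{lem}\label{price}
Suppose that $\mathcal{G}(P)=\mathcal{C}(P)$. Let $g\geq0$ be a continuous function such that $\sum_k\mu_kR_k\leq g(c)$ on $\mathcal{B}(c)$ for all $c$. Then there is an affine function $\Lambda\geq V$, of slope $\lambda\geq0$, with $\Lambda(P)=V(P)$. There is also a random power $\mathsf c\geq0$ such that
\[
\E\mathsf c\leq P,\qquad \lambda(P-\E\mathsf c)=0,\qquad
g(\mathsf c)\geq V(\mathsf c)=\Lambda(\mathsf c)\ \text{ almost surely.}
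\]
\end{lem}

\begin{IEEEproof}
The function $V$ is nondecreasing, and it is concave by time sharing. It satisfies $0\leq V(c)\leq\frac12\sum_k\mu_k\log(1+c\,\E G_k)$. So it is continuous, and it is $o(c)$ at infinity. Let $\Lambda$ be a supporting line at $P$.

By hypothesis, $V(P)$ is at most the supremum of $\E\min\{g(\mathsf c),V(\mathsf c)\}$ over laws of mean at most $P$. These laws form a weakly compact set on which the integrand is uniformly integrable, so the supremum is attained. For a maximizer,
\[
V(P)\leq\E\min\{g(\mathsf c),V(\mathsf c)\}\leq\E V(\mathsf c)\leq\E\Lambda(\mathsf c)\leq\Lambda(P)=V(P).
\]
Equality must hold throughout.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{single}}

We drop the subscript $1$ from $\kappa,C,u,A,\alpha$ and $J$. For $0\leq a\leq b$, let $X=X_0+X_1+\Pi$, where $X_0,X_1$ are independent centered Gaussian variables of variances $a$ and $b-a$. Apply Lemma \ref{coding} with $U_0=(X_0,B_1)$ and $U_1=(X_1,B_2)$. By Lemma \ref{pulse}, the secrecy capacity $V$ satisfies
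\begin{equation}\label{pert}
V(b+v)\geq C(b)-C(a)+\tfrac v2\big[\alpha(b,\theta_1+\theta_2)-\alpha(a,\theta_1)\big]+o(v).
\end{equation}
Without the pulse we get $V(b)\geq C(b)-C(a)$.

To prove positivity, choose $s<t$ with $\int_s^t\kappa>0$. Take $a=b=0$, $\theta_1=s$ and $\theta_2=t-s$ in (\ref{pert}). The bracket equals $\int_s^t\kappa$, so $V(P)>0$.

\textit{Sufficiency}: We have shown that $V(P)\geq C(P)$. For the converse, Fano's inequality and secrecy give
\[
R\leq\frac{I(W;Y^n)-I(W;Z^n)}{nT}+o(1)
=\big[f_\emptyset(p_1)-f_\emptyset(p_0)\big]-\big[f_W(p_1)-f_W(p_0)\big]+o(1).
\]
By parts (b) and (a) of Lemma \ref{ineq}, the first bracket is at most $C(P)$ and the second is nonnegative.

\textit{Necessity}: Apply Lemma \ref{price} with $g(c)=\max_{0\leq a\leq b\leq c}[C(b)-C(a)]$. Since $\E\Lambda(\mathsf c)=V(P)>0$, there is a value $c$ with $g(c)\geq\Lambda(c)>0$. Take any such $c$ and a maximizing pair $(a,b)$, so that $a<b\leq c$. Then
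\[
\Lambda(c)\leq C(b)-C(a)\leq V(b)\leq\Lambda(b)\leq\Lambda(c).
\]
Thus $\lambda(c-b)=0$, and $(a,b)$ maximizes $C(b)-C(a)-\Lambda(b)$ over all $0\leq a\leq b$. Stationarity gives $u(b)=2\lambda$, and also $u(a)=0$ if $a>0$. Comparing (\ref{pert}) with $V(b+v)\leq\Lambda(b)+\lambda v$ yields
\[
\alpha(b,\theta_1+\theta_2)-\alpha(a,\theta_1)\leq u(b).
\]
We use this twice, together with (\ref{alpha}). The choice $\theta_1=\phi_a(s)$, $\theta_2=1/b$ shows that $\kappa$ is head-positive at $a$. The choice $\theta_1=0$, $\theta_2=\phi_b(s)$ shows that it is tail-positive at $b$, and hence at $a$.

If $a>0$, then $0\leq A(a,s)\leq u(a)=0$ for all $s$, which forces $\kappa=0$. So $a=0$, and $\kappa$ is head-positive at $0$. Lemma \ref{abel} now gives $2\lambda=u(b)>0$. Hence $b=c$ and $\E\mathsf c=P$, so we may choose $c\geq P$ in the argument above. Tail-positivity at this $c$ implies tail-positivity at $P$. \hfill$\blacksquare$

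\section{The Secrecy Capacity Region with $K$ Receivers}

In this section we prove the main result.

\begin{defi}
The eavesdropper is \emph{single-crossing} if, for each $k$, the half-line $[0,\infty)$ splits into at most two intervals, on each of which $\kappa_k$ is either nonnegative or nonpositive.
\end{defi}

This holds if the eavesdropper is absent, does not fade, or is stochastically comparable with each receiver. It also holds if the receivers do not fade. It imposes no relation between the laws of different receivers.

\begin{thm}\label{main}
Let the eavesdropper be single-crossing, and let every $\kappa_k$ be positive somewhere. Gaussian secret superposition is optimal at power $P$ if and only if every $\kappa_k$ is nonnegative and the receivers can be numbered so that
\begin{equation}\label{crit}
u_k(z)\geq u_{k+1}(z)\qquad\text{and}\qquad
\frac{A_k(z,s)}{u_k(z)}\leq\frac{A_{k+1}(z,s)}{u_{k+1}(z)}
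\end{equation}
for all $k<K$, $0<z<P$ and $s>0$. In that case $\mathcal{C}(P)$ is the set of nonnegative tuples satisfying
\begin{equation}\label{region}
R_k\leq\frac12\E\log\frac{1+G_kP_k}{1+G_kP_{k-1}}-\frac12\E\log\frac{1+G_0P_k}{1+G_0P_{k-1}},\qquad 1\leq k\leq K,
\end{equation}
for some $0=P_0\leq P_1\leq\dots\leq P_K=P$.
\end{thm}

\begin{rem}
For $K=2$ and constant gains $G_1\geq G_2>G_0$, condition (\ref{crit}) holds and (\ref{region}) is the Gaussian region of \cite{bmk}.
\end{rem}

\begin{rem}
For $G_0=0$, the theorem applies to all fading laws of finite mean. It then states exactly when Gaussian superposition achieves the capacity region of the ordinary fading broadcast channel.
\end{rem}

\begin{rem}
The criterion does not depend on $T$. Also, the region (\ref{region}) uses neither artificial noise nor time sharing. Under the hypothesis of the theorem, Gaussian superposition is therefore suboptimal whenever one of these devices enlarges its region.
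\end{rem}

\subsection{Achievability}

Use Lemma \ref{coding} with independent Gaussian layers of variances $P_l-P_{l-1}$, omitting the empty ones. Receiver $k$ decodes the layers $l\geq k$. This requires $R_l\leq C_k(P_l)-C_k(P_{l-1})$ for all $k\leq l$. Since $u_k\geq u_l$ on $(0,P)$, the constraint with $k=l$ implies the others. So every tuple in (\ref{region}) belongs to $\mathcal{B}(P)$.

\subsection{Converse}

Assume that $\kappa_k\geq0$ for all $k$ and that (\ref{crit}) holds. Then $u_k>0$, and (\ref{crit}) extends to $z\in[0,P]$ by continuity. Put
\[
D_k(W)=f_W(p_k)-f_W(p_0).
\]
Lemma \ref{ineq}(a),(b) gives $0\leq D_k(W)\leq C_k(P)$. The following lemma compares consecutive receivers.

\begin{lem}\label{chain}
If $D_{k+1}(W)=C_{k+1}(z)$ for some $z\in[0,P]$, then $D_k(W)\leq C_k(z)$.
\end{lem}

\begin{IEEEproof}
Let $t=u_{k+1}(z)/u_k(z)\in(0,1]$, and let $\tilde p=p_0+t\kappa_k$. This is the tail of an auxiliary receiver, whose gain in each block follows the law of $G_k$ with probability $t$ and the law of $G_0$ otherwise. Lemma \ref{ineq}(d) gives
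\[
f_W(\tilde p)-f_W(p_0)\geq tD_k(W).
\]
By (\ref{crit}), the function $p_{k+1}-\tilde p=\kappa_{k+1}-t\kappa_k$ is head-positive at $z$. By the choice of $t$, its integral against $w_z$ is zero. Lemma \ref{ineq}(c) gives
\[
f_W(p_{k+1})-f_W(\tilde p)\geq C_{k+1}(z)-tC_k(z).
\]
Adding the two inequalities, we obtain $D_{k+1}(W)-C_{k+1}(z)\geq t\,[D_k(W)-C_k(z)]$.
\end{IEEEproof}

Consider a sequence of reliable and secret codes, and let $W_{>k}=(W_{k+1},\dots,W_K)$. Then
\begin{align*}
R_k&\stackrel{(a)}{\leq}\frac1{nT}\big[I(W_k;Y_k^n|W_{>k})-I(W_k;Z^n|W_{>k})\big]+o(1)\\
&\stackrel{(b)}{=}D_k(W_{>k})-D_k(W_{>k-1})+o(1).
\end{align*}
Here $(a)$ uses Fano's inequality and $I(W_k;Z^n|W_{>k})\leq I(W_1,\dots,W_K;Z^n)=o(n)$. Step $(b)$ holds because the outputs depend on the messages only through $X^n$.

Set $P_0=0$ and $P_K=P$. For $1\leq k<K$, define $P_k\in[0,P]$ by $C_{k+1}(P_k)=D_{k+1}(W_{>k})$. Lemma \ref{chain} gives $D_k(W_{>k})\leq C_k(P_k)$ for $k<K$. We also have $D_K(\emptyset)\leq C_K(P)$ and $D_1(W_{>0})\geq0$. Hence
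\[
R_k\leq C_k(P_k)-C_k(P_{k-1})+o(1),\qquad 1\leq k\leq K .
\]
Pass to a subsequence along which all the $P_k$ converge. Since $R_k\geq0$ and $C_k$ is strictly increasing, the limits are nondecreasing in $k$. This proves (\ref{region}), and with it the sufficiency of the criterion.

\subsection{Necessity}

Assume that $\mathcal{G}(P)=\mathcal{C}(P)$.

1) \textit{Each Receiver Dominates the Eavesdropper}: Put weight one on receiver $k$ and weight zero on the others. By (\ref{scheme}), the function $g$ in the proof of Theorem \ref{single}, formed with $C_k$, bounds $R_k$ on $\mathcal{B}(c)$. That proof then shows that $\kappa_k$ is head-positive at $0$ and tail-positive at $P$. A negative part on the first of the two intervals of constant sign would violate head-positivity. A negative part on the second would violate tail-positivity. Hence $\kappa_k\geq0$, and $C_k$ is strictly increasing and strictly concave.

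It remains to treat each pair of receivers, which we call $1$ and $2$. If $\kappa_1=\kappa_2$, then (\ref{crit}) holds for the pair with equality. Otherwise we show that, after possibly exchanging the two names, $u_1>u_2$ on $(0,P)$ and the second inequality in (\ref{crit}) holds. Sorting all receivers by $u_k(P/2)$ then gives the required numbering.

On $\mathcal{B}(c)$, for every $\omega\geq1$, we have
\begin{align}
R_1+R_2&\leq\max\{C_1(c),C_2(c)\},\label{g1}\\
R_1+\omega R_2&\leq\max_{0\leq b\leq c}\big[C_1(b)+\omega C_2(c)-\omega C_2(b)\big].\label{g2}
\end{align}
Both bounds are clear if one of the rates is zero. Otherwise, let $j$ be the receiver with the lower layer. Then (\ref{scheme}) gives $R_1+R_2\leq C_j(c)$. This proves (\ref{g1}), and also (\ref{g2}) when $j=2$. When $j=1$, take $b$ to be the power at the top of that receiver's layer.

2) \textit{Two Perturbed Inputs}: Given $0\leq b\leq c$ with $c>0$, and $s\geq0$, take a pulse with $\theta_1=\phi_b(s)$ and $\theta_2=1/c$. Let
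\[
X=X_1+X_2+\Pi,\qquad U=(X_2,B_2),
\]
where $X_1,X_2$ are independent centered Gaussian variables. The common layer is $U$, and the private layer is $(X_1,B_1)$.

In the \emph{tail input}, defined for $b>0$, the variances of $X_1,X_2$ are $b-v$ and $c-b$. In the \emph{head input}, defined for $b<c$, they are $b$ and $c-b-v$. Both inputs have power $c$. Lemma \ref{pulse} and (\ref{alpha}) give
\begin{equation}\label{two}
J_k(X)=C_k(c)+o(v),\qquad
J_k(X|U)=\begin{cases}C_k(b)-\frac v2\bar A_k(b,s)+o(v)&\text{(tail input)},\\[2pt]
C_k(b)+\frac v2A_k(b,s)+o(v)&\text{(head input)}.\end{cases}
\end{equation}

Whenever $\omega\bar A_j(b,s)>\bar A_k(b,s)$ for some $s$, we can also arrange that $\bar A_k(b,s)>0$. Indeed, both functions are continuous and nonincreasing in $s$, so if $\bar A_k(b,s)=0$ we move $s$ to just below the first zero of $\bar A_k(b,\cdot)$. We always choose $s$ in this way. It ensures that all the layer rates below are positive, as Lemma \ref{coding} requires.

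3) \textit{The Sum Rate Orders the Receivers}: We use a time division with a common layer, as in \cite{hp}. In slot $q$, of length $\tau_q$, the private layer belongs to receiver $k(q)$. The common layer is coded across the slots and decoded by both receivers. Lemma \ref{coding}, with one common layer and two private layers, achieves the sum rate
\begin{equation}\label{slots}
\min_{j=1,2}\sum_q\tau_q\sigma_j(q),\qquad\text{where }\sigma_j(q)=J_j(U)+J_{k(q)}(X|U)\text{ in slot }q .
\end{equation}
Suppose that $\kappa_k-\kappa_j$ is not tail-positive at some $c>0$, where $\{j,k\}=\{1,2\}$. Use a tail input with $b=c$ and $\bar A_j(c,s)>\bar A_k(c,s)$, and give its private layer to receiver $k$. By (\ref{two}), for some $\eta>0$,
\begin{equation}\label{move}
\sigma_k=C_k(c)+o(v),\qquad \sigma_j=C_k(c)+\eta v+o(v).
\end{equation}

Apply Lemma \ref{price} with $\mu_1=\mu_2=1$, the other weights zero, and the bound (\ref{g1}). Both $C_1$ and $C_2$ lie below $\Lambda$, and almost surely one of them touches it at $\mathsf c$. They are strictly increasing, so $\lambda>0$ and $\E\mathsf c=P$. They are strictly concave, so each touches $\Lambda$ at most once. Up to exchanging the names, there are two cases.

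\emph{Case A: $C_1$ touches at $c_1<P$ and $C_2$ touches at $c_2>P$.} Here $c_1>0$, because otherwise $C_2$ would touch at $0$ as well. We have $u_1(c_1)=2\lambda=u_2(c_2)<u_2(c_1)$. So $\kappa_1-\kappa_2$ is not tail-positive at $c_1$. Also, $\kappa_2-\kappa_1$ is not tail-positive at $c_2$. If it were, Lemma \ref{abel} would give $C_2(c_1)\geq C_1(c_1)=\Lambda(c_1)$.

Choose slot lengths with $\tau_1c_1+\tau_2c_2=P$, so that $\tau_1C_1(c_1)+\tau_2C_2(c_2)=V(P)$. In slot $k$ use (\ref{move}) at power $c_k$, with the same $v$ in both slots. For small $v$, both sums in (\ref{slots}) exceed $V(P)$. So this case is impossible.

\emph{Case B: $C_1$ touches at $P$.} Then $V(P)=C_1(P)$. We claim that $\kappa_1-\kappa_2$ is head-positive at $0$ or tail-positive at $P$. Suppose that it is neither.

In the first slot use (\ref{move}) with $k=1$ and $c=P$. In the second slot use a head input with $b=0$, $c=P$ and $A_2(0,s)>A_1(0,s)$, and give its private layer to receiver $2$. Fix the pulse power of this slot small enough that, by (\ref{two}),
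\[
\sigma_1(2)=J_1(X)-J_1(X|U)+J_2(X|U)=C_1(P)+\eta',\qquad \sigma_2(2)=J_2(X)>0,
\]
with $\eta'>0$. Give the second slot length $\epsilon v$, where $v$ is the pulse power of the first slot and $0<\epsilon<\eta/C_1(P)$. The two sums in (\ref{slots}) are at least
\[
C_1(P)+\epsilon\eta'v+o(v)\qquad\text{and}\qquad C_1(P)+\big(\eta-\epsilon C_1(P)\big)v+o(v).
\]
Both exceed $V(P)$ for small $v$, which proves the claim. Under either alternative of the claim, Lemma \ref{abel} gives $u_1>u_2$ on $(0,P)$.

4) \textit{Weighted Sums Give the Second Inequality}: Fix $z\in(0,P)$, and put
\[
\omega=u_1(z)/u_2(z)>1,\qquad \kappa=\omega\kappa_2-\kappa_1 .
\]
Then $\int_0^\infty\kappa w_z=0$, and we must show that $\kappa$ is head-positive at $z$.

Apply Lemma \ref{price} with weights $(1,\omega)$ on the pair, and with $g$ the right side of (\ref{g2}). It provides a value $c\leq P$ with $g(c)\geq V(c)=\Lambda(c)$. Let $b$ attain the maximum in $g(c)$. For the two perturbed inputs, Lemma \ref{coding} achieves
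\[
R_1=J_1(X|U),\qquad R_2=\min\{J_1(U),J_2(U)\}.
\]
If $b<c$, this minimum is $J_2(U)$ for small $v$, because $u_1>u_2$ on $(b,c)$. We obtain two facts.

(i) \emph{If $b<c$, then $\kappa$ is head-positive at $b$.} Otherwise $A_1(b,s)>\omega A_2(b,s)$ for some $s$. The head input then gives
\[
R_1+\omega R_2=g(c)+\tfrac v2\big[A_1(b,s)-\omega A_2(b,s)\big]+o(v)>V(c).
\]

(ii) \emph{If $b>0$, then $-\kappa$ is tail-positive at $b$.} Otherwise $\omega\bar A_2>\bar A_1>0$ at $(b,s)$ for some $s$. The tail input then gives $R_1+\omega R_2=g(c)+\frac v2\delta+o(v)$. Here $\delta=\omega\bar A_2-\bar A_1$ if $b<c$, and $\delta=\omega\min\{\bar A_1,\bar A_2\}-\bar A_1$ if $b=c$. In both cases $\delta>0$, so we again exceed $V(c)$.

If $b\geq z$, then (ii) and Lemma \ref{abel} make $-\kappa$ tail-positive at $z$. Since $\int\kappa w_z=0$, this is the desired head-positivity. If $b<z$ and $b<c$, it follows from (i) and Lemma \ref{abel}.

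It remains to exclude $b=c<z$. In that case $C_1(c)=\Lambda(c)$. The function
\[
F(y)=\frac12\int_0^y\max\{u_1,\omega u_2\}
\]
is increasing, strictly concave, and at least $g(y)$. Hence $V(P)\leq\E g(\mathsf c)\leq F(P)$.

If $c>0$, then (ii) gives $u_1\geq\omega u_2$ on $[0,c]$. So $F(c)=\Lambda(c)$ and $F'(c)=C_1'(c)=\lambda$. If $c=0$, then $F(0)=\Lambda(0)=0$, and $F'(0)\leq\lambda$ because both $C_1$ and $\omega C_2$ lie below $\Lambda$. In either case, strict concavity and $c<P$ give $F(P)<\Lambda(P)=V(P)$. This contradiction completes the proof of Theorem \ref{main}. \hfill$\blacksquare$

\section{Rayleigh, Rician and Other Fading Channels}

In this section we evaluate the criterion. We begin with links that have a common fading law and different path losses.

\begin{cor}\label{shape}
Let $G_k$ have the law of $g_kS$, where $g_1\geq\dots\geq g_K>g_0\geq0$. Suppose that $S$ has finite mean and a positive, continuously differentiable density $\psi$ on $(0,\infty)$. Suppose also that $\gamma^a\psi(\gamma)$ is unimodal for every $a\in(0,2)$. Then (\ref{region}) is the secrecy capacity region for every $P$ and every $T$.
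\end{cor}

\begin{rem}
The hypothesis holds if the density of $\log S$ is log-concave, given the stated smoothness and finite mean. This covers Rayleigh, Nakagami, Weibull and log-normal fading, and products of independent gains of these types. It also holds if $\psi$ itself is log-concave. This covers Rician fading, where up to scale $\psi(\gamma)\propto e^{-\gamma}I_0(\sqrt{d\gamma})=e^{-\gamma}\prod_m(1+d\gamma/j_m^2)$, with $j_m$ the positive zeros of the Bessel function of order zero.
\end{rem}

\begin{IEEEproof}
We have $\kappa_1\geq\dots\geq\kappa_K\geq0$, so only the second inequality in (\ref{crit}) needs proof. Fix $z>0$. Let $q(x)=e^x\psi(e^x)$ be the density of $\log S$, which is bounded. Put
\[
\chi(x)=\frac{e^x}{(1+ze^x)^2},\qquad \Phi(t,y)=\int_{-\infty}^yq(x-t)\chi(x)\,dx .
\]
Since $\kappa_k(e^x)=\int_{\log g_0}^{\log g_k}q(x-t)\,dt$, we have $A_k(z,e^y)=\int_{\log g_0}^{\log g_k}\Phi(t,y)\,dt$. Thus $A_k/u_k$ is the average of $\Phi(t,y)/\Phi(t,\infty)$ over $\log g_0<t<\log g_k$, with weight $\Phi(t,\infty)$. It suffices to show that this ratio is nonincreasing in $t$.

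Define $\zeta$ by $\partial_t\Phi(t,\infty)=\int q(x-t)\chi'(x)\,dx=-\zeta\,\Phi(t,\infty)$. Since $|\chi'|<\chi$, we have $|\zeta|<1$. The derivative of the ratio is $-\Psi(y)/\Phi(t,\infty)$, where
\[
\Psi(y)=q(y-t)\chi(y)-\int_{-\infty}^yq(x-t)\big[\chi'(x)+\zeta\chi(x)\big]dx .
\]
Now $\Psi(\pm\infty)=0$ and $\Psi'(y)=[q'(y-t)-\zeta q(y-t)]\chi(y)$. The bracket has the sign of the derivative of $\gamma^{1-\zeta}\psi(\gamma)$ at $\gamma=e^{y-t}$. So $\Psi$ first rises and then falls, and hence $\Psi\geq0$.
\end{IEEEproof}

The next result covers channels that are not degraded.

\begin{cor}
Let $G_0=g_0\geq0$ be constant. Let $G_k-g_0$ be exponential with mean $g_k$ with probability $\beta_k>0$, and zero otherwise, where $g_1>\dots>g_K>0$. If $u_1(P)\geq\dots\geq u_K(P)$, then (\ref{region}) is the secrecy capacity region. If in addition $\beta_1<\dots<\beta_K$, no receiver is more capable than another.
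\end{cor}

\begin{IEEEproof}
Here $\kappa_k(\gamma)=\beta_ke^{-(\gamma-g_0)/g_k}$ for $\gamma\geq g_0$, and $\kappa_k=0$ below $g_0$. For each $\omega>0$, the function $\kappa_k-\omega\kappa_{k+1}$ changes sign at most once, from negative to positive.

For $\omega=1$, its integral against $w_P$ is nonnegative, so it is tail-positive at $P$. Lemma \ref{abel} gives $u_k>u_{k+1}$ on $(0,P)$. For $\omega=u_k(z)/u_{k+1}(z)$, its integral against $w_z$ is zero, so all its integrals over initial intervals are nonpositive. This proves (\ref{crit}).

Now let $j<k$ and $\beta_j<\beta_k$. A Gaussian input of power $P$ gives more information to receiver $j$. For $s$ slightly above $g_0$ we have $A_k(0,s)>A_j(0,s)$, so by Lemma \ref{pulse} a pulse gives more information to receiver $k$.
\end{IEEEproof}

The hypotheses are compatible. For example, they hold for small $P$ if $\beta_k$ strictly increases and $\beta_kg_k$ strictly decreases. We close with two models in which the criterion fails.

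\begin{cor}
Gaussian secret superposition is suboptimal at every power in each of the following cases.
\begin{itemize}
\item[(a)] $K=1$, the receiver has a constant positive gain, and the eavesdropper has Rayleigh fading. This is the model of \cite{lyt}.
\item[(b)] $K=2$ and $G_k$ has the law of $g_kS$, where $S$ takes the two values $1$ and $r>1$ with positive probabilities, and $0<g_0<g_2<g_1<rg_0$.
\end{itemize}
\end{cor}

\begin{IEEEproof}
In (a), $\kappa_1$ is positive just below the receiver's gain and negative above it. So tail-positivity fails, and Theorem \ref{single} applies.

In (b), we have $u_1>u_2$, which fixes the numbering. With $\beta=\Pr(S=r)$, the function $\kappa_k$ equals $1-\beta$ on $[g_0,g_k)$, equals $\beta$ on $[rg_0,rg_k)$, and vanishes elsewhere. Therefore
\[
\frac{A_k(z,g_1)}{\bar A_k(z,g_1)}=\frac{1-\beta}{\beta r}\cdot\frac{1+rg_0z}{1+g_0z}\cdot\frac{1+rg_kz}{1+g_kz}.
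\]
For every $z>0$ this is strictly increasing in $g_k$. So the second inequality in (\ref{crit}) fails at $s=g_1$.
\end{IEEEproof}

The channel in (b) is stochastically degraded in the sense of \cite{bmk}. Under fading, degradedness is thus neither necessary nor sufficient for Gaussian secret superposition to be optimal.

\section{Conclusion}

We studied the single-antenna fading broadcast channel with an external eavesdropper, when the gains have finite means, are i.i.d.\ over blocks, and are unknown to the transmitter. We characterized the fading laws for which Gaussian secret superposition is optimal. The characterization is complete for one receiver, and for any number of receivers if the eavesdropper is single-crossing or absent. It gives the exact secrecy capacity region for the standard fading models with arbitrary path losses. Two questions remain open: the criterion for several receivers when the eavesdropper's law crosses a receiver's law more than once, and the region itself when the criterion fails.

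\end{document}
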